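\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}[1]{\mathcal{S}^{#1}}
\newcommand{\psd}[1]{\mathcal{S}_+^{#1}}

\title{\bf Elementary reformulations of semidefinite systems:\\ a proof without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Pataki proved that if the semidefinite system
\begin{equation}\label{p}\tag{P}
A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq 0
\end{equation}
is infeasible, then row operations and a congruence turn it into a system whose infeasibility is evident. The known proofs obtain the equations of this system one at a time from strong duality or from a theorem of the alternative. We give a short, self-contained proof that needs neither. An induction on the number of equations shows that, after row operations, the first equation violated by a positive semidefinite matrix always has too large a left hand side. Substituting the zero matrix and matrices of rank one then gives the theorem. The proof uses only linear algebra and the existence of infima of real numbers. The same induction yields the reformulation of feasible systems.
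\end{abstract}

\section{Introduction. The infeasibility certificate and a short proof}

An infeasible linear program can be refuted by a single linear combination of its constraints. An infeasible semidefinite program (SDP) may need several, each of which becomes useful only after the previous ones have been taken into account. Liu and Pataki \cite{LP15} showed that these combinations can always be arranged in a simple echelon form. The purpose of this note is to prove their result from first principles.

In \eqref{p} the $A_i$ and $X$ are real symmetric matrices of order $n$, the $b_i$ are real numbers, $A\bullet X=\operatorname{trace}(AX)$, and $X\succeq0$ says that $X$ is positive semidefinite (psd). The idea of the proof can be seen on the instance
\begin{equation}\label{ex-a}
x_{11}-x_{22}=-1,\qquad 2x_{11}+2x_{12}=-1,\qquad X=(x_{ij})_{i,j=1}^2\succeq0.
\end{equation}
A psd matrix can violate either equation in either direction. Subtracting the first equation from the second, and exchanging the two, gives
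\begin{equation}\label{ex-b}
x_{11}+2x_{12}+x_{22}=0,\qquad x_{11}-x_{22}=-1,\qquad X\succeq0.
\end{equation}
If $X\succeq0$ violates the first equation of \eqref{ex-b}, then its left hand side is too large. If $X\succeq 0$ satisfies it, then $x_{11}=x_{22}$, and the second left hand side is too large. So \emph{the first violation is always on the same side}. We will see that row operations achieve this in every infeasible system, and that the echelon form is a consequence.

\begin{Definition}[\cite{LP15}]
An \emph{elementary reformulation} of \eqref{p} is the result of finitely many steps of the following kinds:
\begin{enumerate}
\item[(1)] replacing $(A_j,b_j)$ with $\sum_{i}y_i(A_i,b_i)$, where $y\in\R^m$ and $y_j\neq0$;
\item[(2)] exchanging two equations;
\item[(3)] replacing every $A_i$ with $V^TA_iV$, for one invertible matrix $V$.
\end{enumerate}
Steps (1) and (2) are \emph{row operations}, and step (3) is a \emph{rotation}.
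\end{Definition}

Row operations do not change the feasible set. A rotation is a change of variable, since
\begin{equation}\label{rot}
V^TA_iV\bullet X=A_i\bullet VXV^T,
\end{equation}
and $X\mapsto VXV^T$ is a rank preserving bijection of the psd cone. Hence reformulations preserve feasibility and the ranks of feasible solutions.

We say that $A_1,\dots,A_\ell$ are in \emph{echelon form} with sizes $r_1,\dots,r_\ell\geq0$ if
\[
A_i=\begin{pmatrix}\times&\times&\times\\ \times&I_{r_i}&0\\ \times&0&0\end{pmatrix}\qquad(i=1,\dots,\ell),
\]
where the diagonal blocks have orders $s_{i-1}$, $r_i$ and $n-s_i$, with $s_i:=r_1+\dots+r_i$ and $s_0:=0$. The blocks marked $\times$ are unrestricted, and blocks may be empty.

\begin{Theorem}[Liu and Pataki \cite{LP15}]\label{thm1}
The system \eqref{p} is infeasible exactly when it has an elementary reformulation
\begin{equation}\label{pref}\tag{P$_{\rm ref}$}
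\begin{array}{rcll}
A_i'\bullet X&=&0&(i=1,\dots,k)\\
A_{k+1}'\bullet X&=&-1\\
A_i'\bullet X&=&b_i'&(i=k+2,\dots,m)\\
X&\succeq&0
\end{array}
\end{equation}
in which $k\geq0$, and $A_1',\dots,A_{k+1}'$ are in echelon form with sizes $r_1,\dots,r_k>0$ and $r_{k+1}\geq0$.
\end{Theorem}

We first recall the easy direction from \cite{LP15}.

\begin{proof}[Proof of ``if'' in Theorem \ref{thm1}]
Let $X\succeq0$ satisfy the first $k$ equations of \eqref{pref}. If the first $s_{i-1}$ rows and columns of $X$ vanish, where $i\le k+1$, then $A_i'\bullet X$ is the sum of the next $r_i$ diagonal entries of $X$. For $i\leq k$ this sum is zero, so the next $r_i$ rows and columns vanish too. By induction the first $s_k$ rows and columns vanish. Thus $A_{k+1}'\bullet X\geq0$, and $X$ is not feasible.
\end{proof}

We now turn to earlier work. Exact certificates of infeasibility for SDPs were found by Ramana \cite{Ramana} and by Klep and Schweighofer \cite{KS}. Theorem \ref{thm1} is closer to the facial reduction method of Borwein and Wolkowicz \cite{BW}, which Waki and Muramatsu \cite{WM} extended to infeasible systems. The proof in \cite{LP15} applies strong duality to auxiliary pairs of SDPs. A second proof, in \cite{LP18}, goes through facial reduction over general cones, and Pataki and Touzov \cite[Lemma 5]{PT} gave a more elementary one from basic SDP duality. The simplest treatment we know is by Pataki \cite[Sections 2.1 and 2.6]{Pataki25}. It takes as its input a theorem of the alternative for strict feasibility, and applies it to successively smaller SDPs.

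Our proof has a different source. The statement of Lemma \ref{lem} below is a form of the classical lexicographic separation theorem: see Hammer \cite{Hammer}, Klee \cite{Klee}, and Mart\'{\i}nez-Legaz and Singer \cite{MLS}. We prove it in full. The choice of a multiplier in that proof is Helly's step \cite{Helly} from the Hahn--Banach theorem, and the double use of the induction hypothesis is familiar from proofs of Farkas' lemma such as Bartl's \cite{Bartl}. The block diagonal rotations are those of \cite{LP15}. Scott \cite{Scott} recently related facial reduction to lexicographic descriptions of the faces of convex sets. Our contribution is the derivation of the theorems of \cite{LP15} from these ingredients, which we have not seen elsewhere.

The rest of this section proves the ``only if'' direction and illustrates it. Section \ref{sec-feas} treats feasible systems, and Section \ref{sec-disc} compares the proof with its predecessors.

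We write $\sym{n}$ for the symmetric and $\psd{n}$ for the psd matrices of order $n$, and $M\oplus N$ for the block diagonal matrix with blocks $M$ and $N$. Row operations act on a list of affine functions as they do on equations, and they preserve its common zeros.

\begin{Definition}
A list of affine functions $f_1,\dots,f_m$ is \emph{one-sided} on a set $K$ if for every $x\in K$ the numbers $f_1(x),\dots,f_m(x)$ are not all zero, and the first nonzero one is positive.
\end{Definition}

\begin{Lemma}\label{lem}
Suppose that affine functions $f_1,\dots,f_m$ on a real vector space have no common zero in a convex set $K$. Then row operations make the list one-sided on $K$.
\end{Lemma}

\begin{proof}
We use induction on $m$. If $m=0$, then $K$ is empty and there is nothing to prove. For $m\geq1$ it suffices to arrange that $f_1\geq0$ on $K$. Indeed, we can then finish by applying the induction hypothesis to $f_2,\dots,f_m$ on the convex set $K\cap\{f_1=0\}$.

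If $f_1$ does not take both signs on $K$, we multiply it by $\pm1$. Otherwise $K_0:=K\cap\{f_1=0\}$ is nonempty, so $m\geq2$. By the induction hypothesis for $f_2,\dots,f_m$ on $K_0$, we may assume that $f_2\geq0$ on $K_0$. If $u,v\in K$ and $f_1(v)<0<f_1(u)$, then
\[
z=\frac{f_1(u)\,v-f_1(v)\,u}{f_1(u)-f_1(v)}\in K_0,
\qquad\text{and $f_2(z)\geq0$ says that}\qquad
\frac{f_2(v)}{f_1(v)}\leq\frac{f_2(u)}{f_1(u)}.
\]
Let $\lambda$ be the infimum of the ratios on the right. It lies between the two ratios for all such $u$ and $v$. So $f_2-\lambda f_1$ is nonnegative at the points of $K$ where $f_1\neq0$, as well as on $K_0$. We replace $f_2$ with this function and exchange it with $f_1$.
\end{proof}

\begin{proof}[Proof of ``only if'' in Theorem \ref{thm1}]
We call the current data $(A_i,b_i)$ throughout. By Lemma \ref{lem} we may assume that the functions $A_i\bullet X-b_i$ are one-sided on $\psd{n}$. By \eqref{rot} they remain so after any rotation.

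Substituting $X=0$ shows that $b_1=\dots=b_k=0>b_{k+1}$ for some $k\geq0$. We scale equation $k+1$ by a positive number to get $b_{k+1}=-1$.

For $i=1,\dots,k+1$ in turn, suppose that $A_1,\dots,A_{i-1}$ are in echelon form. Let $s=s_{i-1}$, and let $B$ be the lower right block of $A_i$ of order $n-s$. For every $w\in\R^{n-s}$ the matrix $X=0\oplus ww^T$ satisfies the first $i-1$ equations, so one-sidedness gives
\[
w^TBw\geq b_i.
\]
A quadratic form that is bounded below is psd. Hence $Q^TBQ=I_{r_i}\oplus0$ for some invertible $Q$ and some $r_i\geq0$. The rotation by $I_s\oplus Q$ gives $A_i$ the required form, and in $A_1,\dots,A_{i-1}$ it changes only the $\times$ blocks.

Finally, we move the equations with $i\leq k$ and $r_i=0$ to the end of the system, and decrease $k$ accordingly. They contribute nothing to the sums $s_j$, so the others stay in echelon form.
\end{proof}

\begin{Example}
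In \eqref{ex-a} we have $f_1=x_{11}-x_{22}+1$ and $f_2=2x_{11}+2x_{12}+1$. On $\psd{2}$ the function $f_1$ takes both signs, and $f_2>0$ where $f_1=0$. The infimum of $f_2/f_1$ over $\psd{2}\cap\{f_1>0\}$ is $\lambda=1$, so Lemma \ref{lem} produces \eqref{ex-b}. Rotating by $V$ below gives
\[
V=\begin{pmatrix}1&-1\\0&1\end{pmatrix},\qquad
A_1'=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
A_2'=\begin{pmatrix}1&-1\\-1&0\end{pmatrix},\qquad b'=(0,-1).
\]
This is \eqref{pref} with $k=1$, $r_1=1$ and $r_2=0$. No reformulation has $k=0$, because $y_1A_1'+y_2A_2'\succeq0$ forces $y_2=0$.
\end{Example}

\section{The reformulation of feasible systems}\label{sec-feas}

The companion theorem of \cite{LP15} follows from Lemma \ref{lem} with other choices of $K$.

\begin{Theorem}[Liu and Pataki \cite{LP15}]\label{thm2}
Suppose that \eqref{p} has a feasible solution of rank $p$.
\begin{enumerate}
\item[(1)] The maximum rank of a feasible solution is $p$ exactly when \eqref{p} has an elementary reformulation $(A_i',b_i')_{i=1}^m$ in which, for some $k\geq0$, we have $b_1'=\dots=b_k'=0$, and $A_1',\dots,A_k'$ are in echelon form with positive sizes whose sum is $n-p$.
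\item[(2)] For such a reformulation let $F=0\oplus\psd{p}$ and $F^*=\{Z\in\sym{n}: Z\bullet X\geq0\text{ for all }X\in F\}$. Then for every $C\in\sym{n}$
\[
\sup\{C\bullet X: X\in F,\ A_i'\bullet X=b_i'\text{ for all }i\}
=\inf\Bigl\{\sum_iy_ib_i':\ \sum_iy_iA_i'-C\in F^*\Bigr\},
\]
and the infimum is attained when it is finite.
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of ``if'' in (1)]
As in Theorem \ref{thm1}, the first $n-p$ rows and columns vanish in every feasible solution of the reformulation. So its rank is at most $p$.
\end{proof}

\begin{proof}[Proof of (2)]
The reformulation has a feasible solution $X_0=0\oplus Y_0$ with $Y_0$ positive definite of order $p$. So this is the usual duality theorem under Slater's condition. For completeness we deduce it from Lemma \ref{lem}.

Let $\gamma$ be the supremum. The infimum is at least $\gamma$ by the definition of $F^*$, so we may assume that $\gamma$ is finite. The functions $\gamma+t-C\bullet X$ and $A_i'\bullet X-b_i'$ $(i=1,\dots,m)$ of $(X,t)$ have no common zero in $K=F\times(0,\infty)$. Make them one-sided, and let
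\[
g(X,t)=y_0(\gamma+t-C\bullet X)+\sum_{i=1}^m y_i(A_i'\bullet X-b_i')
\]
be the first function in the new list that is not identically zero on $K$. Then $g\geq0$ on $K$, and large $t$ shows that $y_0\geq0$. If $y_0=0$, then $g$ is a nonnegative affine function on $F$ that vanishes at $X_0$. For $X\in F$ and small $\epsilon>0$ both $X_0\pm\epsilon(X-X_0)$ lie in $F$, so $g$ vanishes identically, a contradiction. Thus we may take $y_0=1$, and $t\to0$ gives
\[
\Bigl(\sum_{i=1}^m y_iA_i'-C\Bigr)\bullet X\ \geq\ \sum_{i=1}^m y_ib_i'-\gamma\qquad\text{for all }X\in F.
\]
Scaling $X$ shows that $(y_1,\dots,y_m)$ is feasible in the infimum, and $X=0$ shows that its value is at most $\gamma$.
\end{proof}

\begin{proof}[Proof of ``only if'' in (1)]
The set $K=\{X\succeq0:\operatorname{rank}X>p\}$ is convex, since the kernel of a sum of psd matrices is the intersection of their kernels. It contains no feasible solution. By Lemma \ref{lem} we may assume that the functions $A_i\bullet X-b_i$ are one-sided on $K$, and rotations preserve this property.

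Starting with $i=1$, suppose that $A_1,\dots,A_{i-1}$ are in echelon form and $b_1=\dots=b_{i-1}=0$. Let $s=s_{i-1}$. All feasible solutions lie in $0\oplus\psd{n-s}$, so $s\leq n-p$. If $s=n-p$, we stop with $k=i-1$.

Otherwise, for $w\in\R^{n-s}$ and $\epsilon>0$ the matrix $0\oplus(ww^T+\epsilon I)$ is in $K$ and satisfies the first $i-1$ equations. Hence $i\leq m$, and letting $\epsilon\to0$ we get $w^TBw\geq b_i$, where $B$ is the lower right block of $A_i$ of order $n-s$. It follows that $B\succeq0$ and $b_i\leq0$. A feasible solution $0\oplus Y$ gives $b_i=B\bullet Y\geq0$, so $b_i=0$. We rotate as in the proof of Theorem \ref{thm1} and pass to $i+1$.

Since $i\leq m$ whenever we continue, we eventually stop. We then move the equations with $r_i=0$ to the end, as before.
\end{proof}

\section{Discussion}\label{sec-disc}

We begin with what the proof saves over the earlier ones.

\begin{Remark}
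The proofs in \cite{LP15,LP18,PT,Pataki25} follow the facial reduction pattern, in which every step but the last must shrink the cone. To guarantee this they appeal to conic duality. Even the leanest of them \cite{Pataki25} needs a theorem that produces a suitable psd combination of the $A_i$ when there is no positive definite solution. That theorem is already one step of the reformulation, and it rests in turn on strong duality or on a separation theorem.

Two changes remove this input. First, we allow idle steps, with $r_i=0$, and discard them at the end. The induction is then on the number of equations, and strict feasibility plays no role in Theorem \ref{thm1}. Second, we ask for one-sidedness on an arbitrary convex set. This statement passes to hyperplane sections, so the induction hypothesis itself supplies the inequality that would otherwise come from a separation theorem. As a result, the proof of Theorem \ref{thm1} involves no auxiliary SDP, homogenization, dual cone, relative interior or compactness argument. All linear combinations of equations are formed before the first rotation, without reference to semidefiniteness.
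\end{Remark}

We next note a limitation.

\begin{Remark}
Our argument is an existence proof, and it does not improve the algorithm of \cite{LP15}. Lemma \ref{lem} may call itself twice, and its multiplier is an infimum that may be hard to compute. The size of the certificate is unaffected, since the row operations compose to one invertible matrix of order $m$ and the rotations to one of order $n$.
\end{Remark}

\section{Conclusion}

The certificate of Liu and Pataki rests on two independent facts. Affine equations with no solution in a convex set can be made one-sided by row operations, and a quadratic form that is bounded below is a sum of squares. Neither fact requires duality theory, so the exact certificate of infeasibility can be presented before that theory is developed.

\begin{thebibliography}{99}

\bibitem{Bartl} D. Bartl. A short algebraic proof of the Farkas lemma. \emph{SIAM J. Optim.} 19 (2008), 234--239.

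\bibitem{BW} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.

\bibitem{Hammer} P. C. Hammer. Maximal convex sets. \emph{Duke Math. J.} 22 (1955), 103--106.

\bibitem{Helly} E. Helly. \"Uber lineare Funktionaloperationen. \emph{Sitzungsber. Kais. Akad. Wiss. Wien} 121 (1912), 265--297.

\bibitem{Klee} V. L. Klee. The structure of semispaces. \emph{Math. Scand.} 4 (1956), 54--64.

\bibitem{KS} I. Klep and M. Schweighofer. An exact duality theory for semidefinite programming based on sums of squares. \emph{Math. Oper. Res.} 38 (2013), 569--590.

\bibitem{LP15} M. Liu and G. Pataki. Exact duality in semidefinite programming based on elementary reformulations. \emph{SIAM J. Optim.} 25 (2015), 1441--1454. arXiv:1406.7274.

\bibitem{LP18} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Math. Program.} 167 (2018), 435--480. arXiv:1507.00290.

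\bibitem{MLS} J.-E. Mart\'{\i}nez-Legaz and I. Singer. Lexicographical separation in $\R^n$. \emph{Linear Algebra Appl.} 90 (1987), 147--163.

\bibitem{Pataki25} G. Pataki. A combinatorial approach to Ramana's exact dual for semidefinite programming. arXiv:2510.07271, 2025.

\bibitem{PT} G. Pataki and A. Touzov. An echelon form of weakly infeasible semidefinite programs and bad projections of the psd cone. arXiv:2110.11437, 2021.

\bibitem{Ramana} M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.} 77 (1997), 129--162.

\bibitem{Scott} M. S. Scott. Convexity from order: a theory of faces and generalized separation. arXiv:2609.05775, 2026.

\bibitem{WM} H. Waki and M. Muramatsu. Facial reduction algorithms for conic optimization problems. \emph{J. Optim. Theory Appl.} 158 (2013), 188--215.

\end{thebibliography}

\end{document}
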